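# THE SPECTRAL NORM OF EQUIVARIANT LIPSCHITZ FUNCTIONS OF GAUSSIAN MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $p\times p$ Hermitian matrices that are functions of a fixed number of independent standard Gaussian matrices, all of whose dimensions are at least proportional to $p$. We assume only that the function has Lipschitz constant $O(p^{-1/2})$ and commutes with signed permutations of the indices. We prove that such a matrix has no outliers: with high probability, a positive fraction of the spectrum lies within any fixed distance of each eigenvalue. For these matrices, weak convergence of the spectral measure therefore implies convergence of the norm, and joint convergence in distribution implies strong convergence. The result covers inner-product kernel matrices with odd Lipschitz kernels, their compositions with Lipschitz spectral maps, and all uniformly log-concave matrix ensembles invariant under signed permutations. If the function commutes only with unsigned permutations, we prove that boundedly many eigenvalues lie at a fixed distance from the limiting support, and that they are detected by equivariant polynomial vectors. The proofs rest on a non-asymptotic inequality, valid for any compact symmetry group, which relates the sizes of eigenvalue clusters to the dimensions of group representations.

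## 1. Introduction

Let $X\in\mathbb R^{p\times n}$ have independent standard Gaussian entries, and let $\hat\Sigma=XX^T/n$. We are interested in matrices $F(\hat\Sigma)$, where $F$ is a nonlinear map on symmetric matrices and $p/n\to\gamma\in(0,\infty)$. The basic example is the inner-product kernel matrix
$$K_{ii'}=n^{-1/2}\,k\big(\sqrt n\,\hat\Sigma_{ii'}\big)\,\mathbb 1\{i\ne i'\}.\tag{1}$$
Cheng and Singer [9] found its limiting spectral distribution. Such a limit ignores any $o(p)$ eigenvalues, so it does not determine the norm. Fan and Montanari [13] proved that $\|K\|$ does converge to the edge of the limit law when $k$ is odd and continuously differentiable, with a derivative of at most exponential growth. For polynomial kernels that are not odd, they found an additional term of rank at most two, which can produce outliers. They conjectured that, once this term is removed, no eigenvalue stays away from the limiting support.

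The statistical reason for this question is that $\|F(\hat\Sigma)-\mathrm{Id}\|$ is the spectral norm error of the covariance estimator $F$ when the population covariance is the identity. The matrix (1) describes thresholding [5] at the noise level. Many estimators are not of this form. Some add a positive-definiteness constraint and are defined only through a convex program [27]. Others alternate entrywise and spectral steps, as in the denoisers whose Frobenius error is computed in [28]. One would like a principle which says when the bulk spectrum of such a matrix determines its norm.

In random matrix theory this is the problem of strong convergence. Haagerup and Thorbjørnsen [18] solved it for polynomials in independent GUE matrices. Their theorem was extended to real Gaussian matrices [26], to Haar matrices [10], and to ensembles whose potential is the trace of a locally convex polynomial [17]. More recent approaches use intrinsic freeness [1] or the dependence of expected traces on $1/p$ [7, 8]. For entrywise nonlinearities, the results of [13] were extended to soft thresholding in spiked models [15] and to polynomial scalings of the dimensions [20]. Spectral comparisons are also known for nonlinear entries with exponentially decaying dependence [3], and sharp norm bounds for certain graph matrices were obtained in [23]. Each of these arguments uses the explicit form of its model. We are not aware of an earlier result that excludes outliers on the basis of symmetry and Lipschitz continuity alone.

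In this paper we prove such a result. A Lipschitz function of Gaussian matrices of proportional dimensions has no outliers if it commutes with signed permutations (Theorem 2.6). The function may change arbitrarily with $p$. For tuples of such matrices, convergence in distribution implies strong convergence (Corollary 2.7). The same holds for every uniformly log-concave ensemble with this symmetry, whether or not its potential is smooth or unitarily invariant (Theorem 2.10). Special cases include the theorem of [18] and the conjecture of [13] for Gaussian data and odd kernels.

The oddness condition of [13] is exactly what makes (1) commute with sign changes. Their finite-rank term also has a general counterpart: under permutation symmetry alone, the number of outliers at any fixed distance from the limiting support is bounded (Theorem 2.9).

Our results do not identify the limiting spectral distribution, which must be found by other means. They do not cover discontinuous maps such as hard thresholding, discrete data, or general population covariances.

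Section 2 states the results and outlines the proof. Sections 3–5 treat Gaussian noise, and Section 6 treats the other ensembles. The facts about permutation groups are proved in Appendix A.

## 2. Main theorems and discussion

### 2.1. Background and statement of results

Throughout, $\omega\sim\mathcal N(0,\mathrm{Id}_N)$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. Constants $C,c>0$ are absolute unless they carry a subscript.

**Definition 2.1.** Let $\Gamma$ be a compact group acting orthogonally on $\mathbb R^N$ and unitarily on $\mathbb C^p$. A map $A:\mathbb R^N\to\mathbb C^{p\times p}$ is **equivariant** if $A(gx)=gA(x)g^{-1}$ for all $g\in\Gamma$ and all $x$. For $L>0$, it is **$L$-regular** if
$$\|A(x)-A(y)\|\le Lp^{-1/2}|x-y|\qquad\text{for all }x,y.$$

This is the scale of a normalized Gaussian matrix. Only the spectral norm appears on the left, so a Lipschitz bound in Frobenius norm is more than enough.

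We also write $A$ for the random matrix $A(\omega)$. When it is Hermitian, its eigenvalues are $\lambda_1\ge\dots\ge\lambda_p$, their means are $\bar\lambda_i=\mathbb E\lambda_i$, and its mean spectral measure is $\mathbb E\,p^{-1}\sum_i\delta_{\lambda_i}$. If $A$ is $L$-regular, Weyl's inequality and Gaussian concentration give
$$\mathbb P[\mathcal E^c]\le 2pe^{-\sqrt p/2},\qquad \mathcal E:=\Big\{\max_i|\lambda_i-\bar\lambda_i|\le Lp^{-1/4}\Big\}.\tag{2}$$
It therefore suffices to study the numbers $\bar\lambda_i$.

**Definition 2.2.** Let $\mathcal P_d$ be the space of polynomial maps $v:\mathbb R^N\to\mathbb C^p$ of degree at most $d$, with the action $(g\cdot v)(x)=gv(g^{-1}x)$. Its fixed elements form the space $\mathcal V_d$ of **equivariant vectors**. Put $\kappa_d=\dim\mathcal V_d$.

For $1\le m\le p$, the action is **$m$-quasirandom** if every nontrivial irreducible subrepresentation of $\mathcal P_{\lfloor\log m\rfloor}$ has dimension at least $m$. It is **strictly $m$-quasirandom** if in addition $\kappa_{\lfloor\log m\rfloor}=0$.

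Our first theorem says that, under the latter condition, every cluster of eigenvalues has size at least of order $m$.

**Theorem 2.3.** *Suppose the action is strictly $m$-quasirandom, and $A$ is Hermitian, equivariant and $L$-regular. Then for every $i$ and every $\varepsilon>0$,*
$$\#\{j:|\bar\lambda_j-\bar\lambda_i|\le\varepsilon\}\ \ge\ c\,m\exp(-CL^2/\varepsilon^2).$$

We apply this to the following two groups.

**Definition 2.4.** Let $I_1,I_2,\dots$ be finitely many disjoint finite sets, with $|I_1|=p$ and $n_*:=\min_a|I_a|\ge8$. We call $\omega$ **matrix noise** if it lists the entries of $r$ matrices, each indexed by some product $I_a\times I_b$, where $a=b$ is allowed.

The group $\Gamma_\pm$ consists of tuples $(P_a)$ of signed permutation matrices, one for each index set. It acts on a matrix indexed by $I_a\times I_b$ through $X\mapsto P_aXP_b^T$, and on $\mathbb C^p$ through $P_1$. The subgroup of unsigned permutations is $\Gamma_0$.

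In the **proportional regime**, $\omega$ is matrix noise, $p\to\infty$, the numbers $r$ and $L$ are fixed, and $n_*\ge\theta p$ for a fixed $\theta>0$.

**Proposition 2.5.** *The action of $\Gamma_\pm$ is strictly $n_*$-quasirandom. The action of $\Gamma_0$ is $(n_*-1)$-quasirandom, and it satisfies $\kappa_d\le(1+r(2d+1)^2)^d$ for all $d$.*

In asymptotic statements there is one model for each $p$. Almost sure convergence always comes from summable probability bounds, so it holds for any coupling of these models.

**Theorem 2.6.** *In the proportional regime, let $A$ be Hermitian, $\Gamma_\pm$-equivariant and $L$-regular.*

1. *Suppose the mean spectral measure of $A$ converges weakly to a probability measure $\mu$. Then $\operatorname{supp}\mu$ is compact, and the spectrum of $A$ converges almost surely to $\operatorname{supp}\mu$ in Hausdorff distance.*
2. *Suppose $\mathbb E\operatorname{Tr}A=0$. Then $\max_i|\bar\lambda_i|\le C_\theta L$, and for every $q\ge1$,*
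$$\mathbb E\|A\|\le\big(p^{-1}\mathbb E\operatorname{Tr}|A|^q\big)^{1/q}+C_\theta Lq^{-1/3}+2Lp^{-1/2}.$$

By part (2), a moment of bounded order determines the norm to any fixed accuracy. The usual moment method needs order $\log p$. Part (1) with $\mu=\delta_0$ is also useful: if $A$ and $A'$ both satisfy the hypotheses and $\mathbb E\|A-A'\|_F^2=o(p)$, then $\|A-A'\|\to0$.

**Corollary 2.7.** *In the proportional regime, let $A_1,\dots,A_t$ be $\Gamma_\pm$-equivariant and $L$-regular. Let $a_1,\dots,a_t$ belong to a unital $C^*$-algebra with a faithful tracial state $\tau$. If*
$$p^{-1}\mathbb E\operatorname{Tr}P(A_1,\dots,A_t)\to\tau(P(a_1,\dots,a_t))$$
*for every noncommutative $*$-polynomial $P$, then $\|P(A_1,\dots,A_t)\|\to\|P(a_1,\dots,a_t)\|$ almost surely for every such $P$.*

*Proof.* Apply Theorem 2.6(2) and (2) to the centered Hermitian and anti-Hermitian parts of each $A_j$. This gives a constant $R$ such that $\max_j\|A_j\|\le R$ outside events of summable probability. The matrices $\tilde A_j=A_j\min(1,R/\|A_j\|)$ are equivariant, bounded and $2L$-regular.

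Let $Q=P^*P$. Then $Q(\tilde A)$ is Hermitian, equivariant, and regular with a constant independent of $p$. The mean spectral measure of $Q(A)$ converges in moments, and hence weakly, to the distribution of $Q(a)$. That of $Q(\tilde A)$ has the same weak limit. By faithfulness, the support of this limit is the spectrum of $Q(a)$. Now apply Theorem 2.6(1). □

For a kernel $k$ and $\xi\sim\mathcal N(0,1)$, put $a=\mathbb E[\xi k(\xi)]$ and $\nu=\mathbb E[k(\xi)^2]$. By [13, Proposition 2.11], the Cheng–Singer law $\mu_{a,\nu,\gamma}$ is the distribution of
$$a(y-1)+\sqrt{\gamma(\nu-a^2)}\,s,\tag{3}$$
where $y$ is Marcenko–Pastur with parameter $\gamma$, $s$ is standard semicircular, and $y,s$ are free.

**Corollary 2.8.** *Let $X\in\mathbb R^{p\times n}$ be standard Gaussian, with $p/n\to\gamma\in(0,\infty)$.*

1. *Let $F$ be a map on real symmetric matrices that commutes with conjugation by signed permutations. Suppose it is Lipschitz in Frobenius norm, with a constant independent of $p$. If the mean spectral measure of $F(\hat\Sigma)$ converges weakly to a probability measure $\mu$, then its spectrum converges almost surely to $\operatorname{supp}\mu$ in Hausdorff distance.*
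2. *Let $k\ne0$ be odd. Suppose that $k$ is Lipschitz, or that it is continuously differentiable with $|k'(x)|\le\beta e^{\beta|x|}$ for some $\beta>0$. Then the spectrum of (1) converges almost surely to $\operatorname{supp}\mu_{a,\nu,\gamma}$ in Hausdorff distance.*

*Proof.* Let $\tilde X$ be the Frobenius projection of $X$ onto the convex set $\{\|X\|\le\sqrt p+2\sqrt n\}$. This projection is an equivariant contraction, and $\tilde X=X$ with probability at least $1-2e^{-n/2}$. Since $F(\tilde X\tilde X^T/n)$ is $O(1)$-regular, part (1) follows from Theorem 2.6.

For Lipschitz $k$, the matrix (1) has the form in part (1). Its spectral measure converges weakly almost surely to $\mu_{a,\nu,\gamma}$ by [9], as stated in [13, Theorem 2.5]. The hypothesis there, $\mathbb E\,k(\sqrt n\hat\Sigma_{12})^2\to\nu$, follows from the central limit theorem and uniform integrability.

In the remaining case we use [13, Proposition 6.2]: an odd differentiable kernel with derivative bounded by $e^{\beta|x|}$ has $\limsup\|K\|\le C_{\beta,\gamma}$ almost surely. Multiply $k'$ by an even continuous cutoff with values in $[0,1]$, compactly supported and equal to one on $[-R,R]$. Integrating from zero gives an odd Lipschitz kernel $k_R$ with
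$$|(k-k_R)'(x)|\le\beta e^{-R}e^{(\beta+1)|x|}.$$
So the two kernel matrices differ asymptotically by $O(e^{-R})$ in norm. The parameters $(a,\nu)$ of $k_R$ converge to those of $k$, and (3) is norm-continuous in them. Let $R\to\infty$. □

Part (2) proves Conjecture 2.12 of [13] for Gaussian data and odd kernels. Our next theorem drops the sign symmetry.

**Theorem 2.9.** *In the proportional regime, let $A$ be Hermitian, $\Gamma_0$-equivariant and $L$-regular. Suppose its mean spectral measure converges weakly to a probability measure $\mu$.*

1. *For each $\varepsilon>0$, almost surely for all large $p$, at most $C_r\exp(CL^3/\varepsilon^3)$ eigenvalues lie at distance more than $\varepsilon$ from $\operatorname{supp}\mu$.*
2. *Let $\psi:\mathbb R\to[0,1]$ be smooth, with compact support disjoint from $\operatorname{supp}\mu$. Then $\mathbb E\operatorname{Tr}\psi(A)\to0$ if and only if, for every fixed $d$,*
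$$\sup\big\{\mathbb E[v^*\psi(A)v]:\ v\in\mathcal V_d,\ \mathbb E|v|^2\le1\big\}\to0.\tag{4}$$

Finally, the noise need not be Gaussian.

**Theorem 2.10.**

1. *Fix $\alpha>0$. Let $\tilde\omega$ have a $\Gamma$-invariant density $e^{-V}$ on an invariant subspace $E\subset\mathbb R^N$, where $V:E\to\mathbb R\cup\{+\infty\}$ and $V(x)-\alpha|x|^2/2$ is convex. Then Theorems 2.3, 2.6 and 2.9(1) and Corollary 2.7 hold with $\tilde\omega$ in place of $\omega$, and with $L/\sqrt\alpha$ in place of $L$ in the conclusions.*
2. *Fix $t$ and $L$, and let $U=(U_1,\dots,U_t)$ be independent Haar unitary $p\times p$ matrices. Let $\Phi$ be Hermitian-valued, commute with simultaneous conjugation by signed permutations, and satisfy $\|\Phi(U)-\Phi(U')\|\le L\sum_j\|U_j-U_j'\|_F$. Then Theorem 2.6(1) holds for $\Phi(U)$, with convergence in probability.*

In particular, let $(Y_1,\dots,Y_t)$ be real symmetric or Hermitian matrices with joint density proportional to $e^{-pV_p}$. Suppose $V_p-\frac\alpha2\sum_j\|Y_j\|_F^2$ is convex and invariant under simultaneous conjugation by signed permutations. Part (1), applied with $\tilde\omega=\sqrt p\,Y$, shows that this tuple converges strongly whenever it converges in distribution. The potential may combine entrywise and spectral terms and impose convex constraints.

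### 2.2. Discussion and conjectures

The maps $F$ in Corollary 2.8(1) are closed under sums and compositions. They include odd Lipschitz entrywise maps and Lipschitz spectral maps. They also include
$$F(S)=\arg\min_M\ \tfrac12\|M-S\|_F^2+\operatorname{Pen}(M)$$
for every proper, closed, convex penalty invariant under signed permutations, because proximal maps are contractions. Positive-definite thresholding [27] is one example.

The following examples show the role of each hypothesis.

- The projection onto the top eigenvector of $\hat\Sigma$ is equivariant and has an outlier, so regularity is needed.
- The constant matrix $\operatorname{diag}(1,0,\dots,0)$ shows that sign symmetry alone is not enough.
- Let $u=X\mathbf 1_n/\sqrt{np}$ and $A=uu^T/\max(1,|u|^2)$. This matrix is $2$-regular and $\Gamma_0$-equivariant, and it has one outlier. Its law is orthogonally invariant. Thus equivariance of the function cannot be replaced by invariance of its distribution.
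- Let $X$ be $p\times m$ with $8\le m=o(p)$, and let $\tilde X$ be its projection onto $\{\|X\|\le3\sqrt p\}$. Then $\tilde X\tilde X^T/p$ has an isolated cluster of exactly $m$ eigenvalues. The dependence on $m$ in Theorem 2.3 is therefore optimal.

Flipping all signs fixes matrix noise and acts as $-1$ on $\mathbb C^p$. This is why $\Gamma_\pm$ has no equivariant vectors. The group $\Gamma_0$ has many, including $\mathbf 1_p$ and the vector with entries $n^{-1/2}\sum_j(x_{ij}^2-1)$. These two span the range of the rank-two term in [13].

We do not expect the dependence on $\varepsilon$ in Theorem 2.3 to be optimal for matrix noise.

**Conjecture 2.11.** For $\Gamma_\pm$ in the proportional regime, the lower bound in Theorem 2.3 can be replaced by $c_\theta\,p\min(1,\varepsilon/L)^C$.

The edge of the semicircle law shows that the exponent would have to be at least $3/2$.

### 2.3. Outline of proof

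Suppose that $A$ has an isolated cluster of $R\ll m$ eigenvalues. Let $B=\psi(A)$ be a smoothed projection onto this cluster. We study the Hermite expansion of $B$ in three steps.

(1) *Symmetry forces $B$ to have high degree.* The fourth trace moment of a Hermite component is controlled by flattenings of its coefficient tensor. These flattenings commute with $\Gamma$, so their singular values have large multiplicities and must be small. Consequently a matrix of small rank has little weight on low degrees (Section 3).

(2) *Regularity forces $B$ to have low degree.* The derivative of $B$ involves only pairs of eigenvalues with a member in the cluster. There are $O(Rp)$ such pairs, and each contributes $O(1/p)$. The mean squared gradient of $B$ is thus of the same order as $\mathbb E\|B\|_F^2$ (Section 4).

(3) *Iteration removes the assumption of isolation.* The first two steps show that an eigenvalue count must grow quickly as its window widens. Repeating this over a summable sequence of widths gives the theorems (Section 5).

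Several ingredients are classical. The multiplicity argument follows Sarnak and Xue [25] and Gowers [16], from whom we take the word "quasirandom". Step (1) is a matrix analogue of the low-degree estimate for small sets of Kahn, Kalai and Linial [19]. Hypercontractivity and quasirandomness were combined for a different purpose in [12]. Fourth-moment computations by contractions are standard [22], and flattenings are used for matrix chaos in [2]. Step (3) is an iteration in the style of De Giorgi.

## 3. Hermite components of equivariant matrices

Define the Hermite tensors $H_d$ by
$$e^{t\cdot x-|t|^2/2}=\sum_d\frac{\langle t^{\otimes d},H_d(x)\rangle}{d!}.$$
For $f\in(\mathbb C^N)^{\otimes d}$, put $\mathcal I_d(f)=\sum_{\alpha\in[N]^d}f(\alpha)H_d(\omega)(\alpha)$. We use the following facts from [22].

Terms of different degrees are orthogonal. Also $\mathbb E|\mathcal I_d(f)|^2\le d!\,|f|^2$, with equality for symmetric $f$. For symmetric $f$ and $g$,
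$$\mathcal I_a(f)\mathcal I_{a'}(g)=\sum_b b!\binom ab\binom{a'}b\,\mathcal I_{a+a'-2b}(f\otimes_bg),\tag{5}$$
where $\otimes_b$ contracts $b$ pairs of indices. Finally, a vector-valued polynomial of degree at most $d$ satisfies the hypercontractive bound $\mathbb E|v|^4\le C_d(\mathbb E|v|^2)^2$.

In this section $B$ is a measurable equivariant map with $0\preceq B\preceq\mathrm{Id}$. Write its Hermite expansion as $B=\sum_dB_d$, where $(B_d)_{ij}=\mathcal I_d(T^d_{ij})$ and each tensor $T^d_{ij}$ is symmetric. Put
$$w_d^2=\mathbb E\|B_d\|_F^2,\qquad R=\mathbb E\operatorname{Tr}B.$$
Then $\sum_dw_d^2=\mathbb E\operatorname{Tr}B^2\le R$. Our goal is the following bound.

**Proposition 3.1.** *If the action is $m$-quasirandom, $D\le\log m$ is a nonnegative integer, and $R>0$, then*
$$\sum_{d\le D}w_d^2\le2\cdot3^D\Big(\frac Rm+\frac{\kappa_D}R\Big)^{1/4}R.$$

For $0\le b\le d$, define the flattening $F_{d,b}$ by
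$$F_{d,b}\big((i,\alpha),(j,\beta)\big)=\sqrt{d!}\;T^d_{ij}(\alpha,\beta),\qquad\alpha\in[N]^{d-b},\ \beta\in[N]^b.$$
Let $\mathcal H_b=\mathbb C^p\otimes\operatorname{Sym}^b(\mathbb C^N)$. The flattening vanishes on the orthogonal complement of $\mathcal H_b$, and we regard it as an operator $\mathcal H_b\to\mathcal H_{d-b}$. It satisfies $\|F_{d,b}\|_F=w_d$.

Equivariance of $B$ implies that the tensor $T^d=\mathbb E[B\otimes H_d]/d!$ is fixed by $\Gamma$. Hence $F_{d,b}$ intertwines the actions on $\mathcal H_b$ and $\mathcal H_{d-b}$. Moreover, $g\mapsto\mathcal I_b(g)/\sqrt{b!}$ embeds $\mathcal H_b$ isometrically in $\mathcal P_b$ and commutes with $\Gamma$.

Let $\sigma_d$ be the largest norm, over $b\le d$, of the restriction of $F_{d,b}$ to the fixed vectors of $\mathcal H_b$. It is zero if there are none.

**Lemma 3.2.** *If the action is $m$-quasirandom and $d\le\log m$, then*
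$$\mathbb E\operatorname{Tr}B_d^4\le9^d\Big(\frac{w_d^4}m+\kappa_d\sigma_d^4\Big).$$

*Proof.* By (5),
$$(B_d^2)_{ik}=\sum_{b=0}^db!\binom db^2\mathcal I_{2d-2b}(S^b_{ik}),\qquad S^b_{ik}=\sum_jT^d_{ij}\otimes_bT^d_{jk}.$$
Since $B$ is Hermitian, the entries of $d!\,S^b$ are those of $F_{d,b}F_{d,b}^*$. Orthogonality gives
$$\mathbb E\operatorname{Tr}B_d^4=\mathbb E\|B_d^2\|_F^2\le\sum_{b=0}^d\binom db^2\binom{2d-2b}{d-b}\operatorname{Tr}\big[(F_{d,b}^*F_{d,b})^2\big].$$
The coefficients sum to at most $\big(\sum_b\binom db2^{d-b}\big)^2=9^d$.

The operator $F_{d,b}^*F_{d,b}$ commutes with $\Gamma$, so it preserves both the fixed subspace of $\mathcal H_b$ and its orthogonal complement. The fixed subspace contributes at most $\kappa_d\sigma_d^4$ to the trace of its square.

On the complement, each eigenspace is a representation without fixed vectors, and so has dimension at least $m$. Every eigenvalue there is therefore at most $w_d^2/m$. These eigenvalues sum to at most $w_d^2$, so their squares sum to at most $w_d^4/m$. □

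The next lemma is needed only when equivariant vectors exist.

**Lemma 3.3.** *Let $\beta_d=\sup\{\mathbb E[v^*Bv]:v\in\mathcal V_d,\ \mathbb E|v|^2\le1\}$. Then*
$$\sigma_d\le2^{d/2}\qquad\text{and}\qquad\sigma_d\le\beta_d^{1/2}+C_d\sum_{d'<d}w_{d'}.$$

*Proof.* Let $a+b=d$. Take unit vectors $f\in\mathcal H_a$ and $g\in\mathcal H_b$, with $g$ fixed by $\Gamma$. Set $u=\mathcal I_a(f)/\sqrt{a!}$ and $v=\mathcal I_b(g)/\sqrt{b!}$. Then $\mathbb E|u|^2=\mathbb E|v|^2=1$ and $v\in\mathcal V_d$. By (5), the component of degree $d$ in $\bar u_iv_j$ is $\mathcal I_d(\bar f_i\otimes g_j)/\sqrt{a!\,b!}$. Hence
$$\mathbb E[u^*B_dv]=\binom db^{1/2}\langle f,F_{d,b}\,g\rangle,$$
and it suffices to bound the left side.

Write $\omega=(\omega'+\omega'')/\sqrt2$, with $\omega',\omega''$ independent standard Gaussian vectors. Comparing generating functions shows that
$$\mathbb E[H_a(\omega')\otimes H_b(\omega'')\mid\omega]=2^{-d/2}H_d(\omega).$$
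Therefore $\mathbb E[u^*B_dv]=2^{d/2}\,\mathbb E[u(\omega')^*B(\omega)v(\omega'')]$. As $\|B\|\le1$, this proves the first bound.

For the second, $\bar u_iv_j$ has degree at most $d$, so
$$\mathbb E[u^*B_dv]=\mathbb E[u^*Bv]-\sum_{d'<d}\mathbb E[u^*B_{d'}v].$$
The first term is at most $(\mathbb E|Bv|^2)^{1/2}\le\beta_d^{1/2}$ in absolute value, because $B^2\preceq B$. Each remaining term is at most $w_{d'}(\mathbb E|u|^4\,\mathbb E|v|^4)^{1/4}\le C_dw_{d'}$. □

*Proof of Proposition 3.1.* We have $\mathbb E\operatorname{Tr}B^{4/3}\le R$. Hölder's inequality and Lemma 3.2 give
$$w_d^2=\mathbb E\operatorname{Tr}(BB_d)\le R^{3/4}\Big[9^d\Big(\frac{w_d^4}m+\kappa_d\sigma_d^4\Big)\Big]^{1/4}.\tag{6}$$
Since $w_d^2\le R$ and $\sigma_d^4\le4^d$, the right side is at most $3^d(R/m+\kappa_D/R)^{1/4}R$. Sum over $d\le D$. □

## 4. Growth of eigenvalue counts

In this section $A$ is Hermitian, equivariant and $1$-regular. For a smooth function $\psi$, let $\psi^{[1]}(x,y)=(\psi(x)-\psi(y))/(x-y)$, with the value $\psi'(x)$ when $x=y$.

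**Lemma 4.1.** *Let $\psi:\mathbb R\to[0,1]$ be smooth and compactly supported, and let $B=\psi(A)$. Then*
$$\sum_dd\,w_d^2\le\frac2p\,\mathbb E\sum_{i,j}\psi^{[1]}(\lambda_i,\lambda_j)^2.$$

*Proof.* The map $B$ is Lipschitz, so the left side equals $\mathbb E\sum_{e=1}^N\|\partial_eB\|_F^2$. The map $A$ is differentiable almost everywhere. At such a point, let $u_1,\dots,u_p$ be orthonormal eigenvectors of $A$. The Daleckii–Krein formula [4, Theorem V.3.3] states that
$$u_i^*(\partial_eB)u_j=\psi^{[1]}(\lambda_i,\lambda_j)\,u_i^*(\partial_eA)u_j.$$
For fixed unit vectors $u,u'$, the real and imaginary parts of $x\mapsto u^*A(x)u'$ are $p^{-1/2}$-Lipschitz. Thus $\sum_e|u_i^*(\partial_eA)u_j|^2\le2/p$. Sum over $i$ and $j$. □

For a nonempty finite set $J\subset\mathbb R$ and $s\ge0$, define
$$M(s)=\#\{i:\operatorname{dist}(\bar\lambda_i,J)\le s\}.$$

**Proposition 4.2.** *There is an absolute constant $\ell_*\ge20$ with the following property. Suppose the action is $m$-quasirandom, $\ell\ge\ell_*$, and $D$ is an integer with $1\le D\le\ell/10$. If $M(s)\ge\max(1,e^\ell\kappa_D)$, then*
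$$M\big(s+22/\sqrt D\big)\ge\min\big(e^{2\ell}M(s),\ e^{-\ell}m\big).$$

*Proof.* If $\ell>\log m$, then $e^{-\ell}m<1$ and there is nothing to prove. So assume $\ell\le\log m\le\log p$. Taking $\ell_*$ large then makes both $\ell$ and $p$ large. Put $\rho=11/\sqrt D$, and suppose for contradiction that
$$M(s+2\rho)<\min\big(e^{2\ell}M(s),\ e^{-\ell}m\big).\tag{7}$$

*Choice of the cutoff.* Divide $[s,s+\rho]$ into $\lceil2\ell\rceil$ intervals of equal length $h\ge\rho/(3\ell)$. By (7), one of them, say $[t,t+h]$, satisfies
$$M(t+h)\le eM_0,\qquad M_0:=M(t)\ge1.$$
Mollify the indicator of $\{\operatorname{dist}(\cdot,J)\le t+h/2\}$ at scale $h/6$. This gives a smooth $\psi:\mathbb R\to[0,1]$ which equals one where $\operatorname{dist}(\cdot,J)\le t+h/3$, is supported where $\operatorname{dist}(\cdot,J)\le t+2h/3$, and satisfies $|\psi'|\le C\ell/\rho$. Let $B=\psi(A)$.

We have $h\ge(\log p)^{-3/2}\ge3p^{-1/4}$. On the event $\mathcal E$ of (2), at least $M_0$ eigenvalues therefore satisfy $\psi(\lambda_i)=1$, and at most $eM_0$ lie in $\operatorname{supp}\psi$. By (2),
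$$M_0/2\le\mathbb E\operatorname{Tr}B^2\le R\le3M_0.$$

*Lower bound on the gradient.* By (7), $R/m\le3e^{-\ell}$. By hypothesis, $\kappa_D/R\le2e^{-\ell}$. Proposition 3.1 gives
$$\sum_{d\le D}w_d^2\le6\cdot3^{\ell/10}(5e^{-\ell})^{1/4}M_0\le M_0/4$$
for large $\ell_*$. Hence
$$\sum_dd\,w_d^2\ge DM_0/4.\tag{8}$$

*Upper bound on the gradient.* The quantity $\psi^{[1]}(\lambda_i,\lambda_j)$ vanishes unless one of its arguments lies in $\operatorname{supp}\psi$. Work on $\mathcal E$, and fix $i$ with $\lambda_i\in\operatorname{supp}\psi$. Then $\operatorname{dist}(\lambda_i,J)\le s+\rho-h/3$.

At most $e^{-\ell}p$ indices $j$ are counted by $M(s+2\rho)$. For these, $|\psi^{[1]}(\lambda_i,\lambda_j)|\le C\ell/\rho$. Every other $j$ has $\operatorname{dist}(\lambda_j,J)\ge s+2\rho-h/3$. For those $j$ we have $|\lambda_i-\lambda_j|\ge\rho$, and so $|\psi^{[1]}(\lambda_i,\lambda_j)|\le1/\rho$. Thus on $\mathcal E$,
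$$\sum_{i,j}\psi^{[1]}(\lambda_i,\lambda_j)^2\le2eM_0\,\frac p{\rho^2}\big(C^2\ell^2e^{-\ell}+1\big)\le\frac{4eM_0p}{\rho^2}.$$
On $\mathcal E^c$ the sum is at most $p^2C^2\ell^2/\rho^2$. Lemma 4.1 and (2) now give
$$\sum_dd\,w_d^2\le\frac{8eM_0+1}{\rho^2}\le\frac{23}{121}DM_0.$$
This contradicts (8). □

## 5. Excluding and counting outliers

By rescaling $A$, we take $L=1$ throughout this section.

*Proof of Theorem 2.3.* Let $J=\{\bar\lambda_i\}$, so that $M(s)\ge1$ for all $s\ge0$. For $\ell\ge\ell_*$ and $j\ge0$, set
$$\ell_j=2^j\ell,\qquad D_j=\lfloor\ell_j/10\rfloor,\qquad s_j=\sum_{j'\ge j}\frac{22}{\sqrt{D_{j'}}}.$$
We claim that $M(s_j)\ge e^{-\ell_j}m$ for every $j$. This is immediate when $\ell_j>\log m$, and we use downward induction for the remaining $j$. For these, $\kappa_{D_j}=0$. Proposition 4.2 and the bound $M(s_{j+1})\ge e^{-2\ell_j}m$ then give the claim for $j$.

Since $D_j\ge\ell_j/20$, we have $s_0\le340\,\ell^{-1/2}$. Take $\ell=\ell_*+(340/\varepsilon)^2$. Then $M(\varepsilon)\ge e^{-\ell}m$, as required. □

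*Proof of Theorem 2.6.* By Proposition 2.5, Theorem 2.3 applies with $m=n_*\ge\theta p$.

We first prove part (2). The matrix $\mathbb EA$ commutes with all signed permutations, so it is scalar, and hence zero. The Gaussian Poincaré inequality gives $\mathbb E|A_{ij}|^2\le2/p$. Therefore
$$\sum_j\bar\lambda_j^2\le\mathbb E\|A\|_F^2\le2p.$$
Let $\Lambda=\max_i|\bar\lambda_i|$. Theorem 2.3 with $\varepsilon=1$ gives $c_\theta p(\Lambda-1)_+^2\le2p$, so $\Lambda\le C_\theta$.

For general $\varepsilon$, put $\delta=c\theta e^{-C/\varepsilon^2}$. Jensen's inequality and Theorem 2.3 give
$$\big(p^{-1}\mathbb E\operatorname{Tr}|A|^q\big)^{1/q}\ge(\Lambda-\varepsilon)_+\,\delta^{1/q}\ge\Lambda-\varepsilon-\frac{\Lambda\log(1/\delta)}q.$$
Take $\varepsilon=q^{-1/3}$. Since $\lambda_1$ and $\lambda_p$ have variance at most $1/p$, we also have $\mathbb E\|A\|\le\Lambda+2p^{-1/2}$. Part (2) follows.

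For part (1), suppose that along a subsequence some $\bar\lambda_i$ lies at distance at least $3\varepsilon$ from $\operatorname{supp}\mu$. By Theorem 2.3 and (2), the mean spectral measure of the closed set $\{\operatorname{dist}(\cdot,\operatorname{supp}\mu)\ge\varepsilon\}$ stays bounded below. This contradicts weak convergence.

Conversely, weak convergence and (2) imply $\min_i|\bar\lambda_i-x|\to0$ for each $x\in\operatorname{supp}\mu$. Part (2), applied after centering, gives $\bar\lambda_1-\bar\lambda_p\le2C_\theta$. Hence $\operatorname{supp}\mu$ is compact, and the last convergence is uniform on it. Thus $\{\bar\lambda_i\}$ converges to $\operatorname{supp}\mu$ in Hausdorff distance. Conclude using (2) and the Borel–Cantelli lemma. □

*Proof of Theorem 2.9.* Put $m=n_*-1$, and set
$$\ell_j=2^j\ell,\qquad D_j=\lfloor\ell_j^{2/3}\rfloor,\qquad\delta_j=22/\sqrt{D_j}.$$
By Proposition 2.5, there is a constant $\ell(r)\ge\ell_*$ such that $\ell\ge\ell(r)$ implies $D_j\le\ell_j/10$ and $\kappa_{D_j}\le e^{\ell_j}$ for all $j$. Also $\sum_j\delta_j\le160\,\ell^{-1/3}$. For any $J$, Proposition 4.2 now says that
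$$M(s)\ge e^{2\ell_j}\quad\Longrightarrow\quad M(s+\delta_j)\ge\min\big(e^{2\ell_j}M(s),\ e^{-\ell_j}m\big).\tag{9}$$
We claim that
$$M(0)\ge e^{2\ell}\quad\Longrightarrow\quad M(320\,\ell^{-1/3})\ge e^{-\ell}m.\tag{10}$$

Let $s_j=\sum_{j'<j}\delta_{j'}$. Since $M\le p$, there is a largest index $j_*$ with $M(s_{j_*})\ge e^{2\ell_{j_*}}$. By maximality,
$$M(s_{j_*+1})<e^{4\ell_{j_*}}\le e^{2\ell_{j_*}}M(s_{j_*}).$$
So (9) forces $M(s_{j_*+1})\ge e^{-\ell_{j_*}}m$. Starting from this radius, apply (9) successively with $j=j_*-1,\dots,0$. Its hypothesis holds each time because $M$ is nondecreasing. Step $j$ improves the lower bound from $e^{-2\ell_j}m$ to $e^{-\ell_j}m$. The final radius is at most $2\sum_j\delta_j$, which proves (10).

For part (1), take $\ell=\ell(r)+(960/\varepsilon)^3$. Let $J$ consist of those $\bar\lambda_i$ at distance at least $2\varepsilon/3$ from $\operatorname{supp}\mu$. Suppose there are at least $e^{2\ell}$ such indices for infinitely many $p$. By (10), at least $e^{-\ell}m$ of the $\bar\lambda_i$ then lie at distance at least $\varepsilon/3$ from the support. Together with (2), this contradicts weak convergence. Hence, for large $p$, on $\mathcal E$ fewer than $e^{2\ell}$ eigenvalues lie at distance more than $\varepsilon$ from the support. Part (1) follows by Borel–Cantelli.

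For part (2), let $B=\psi(A)$. If $\mathbb E\operatorname{Tr}B\to0$, then $\mathbb E\|B\|^2\to0$. Since $\mathbb E[v^*Bv]\le(\mathbb E\|B\|^2\,\mathbb E|v|^4)^{1/2}$, hypercontractivity gives (4).

Conversely, assume (4), so that $\beta_d\to0$ for every $d$. By the proof of part (1), on $\mathcal E$ only $O(1)$ eigenvalues lie in $\operatorname{supp}\psi$. Hence $R=O(1)$, and Lemma 4.1 gives $\sum_dd\,w_d^2=O(1)$.

We show by induction on $d$ that $w_d\to0$. If this holds for all $d'<d$, the second bound of Lemma 3.3 gives $\sigma_d\to0$. As $\kappa_d$ is bounded and $m\to\infty$, inequality (6) then gives $w_d\to0$.

For every fixed $D$ it follows that $\limsup\mathbb E\operatorname{Tr}B^2=O(1/D)$. Thus $\mathbb E\operatorname{Tr}B^2\to0$. The rank of $B$ is bounded on $\mathcal E$, so $\mathbb E\operatorname{Tr}B\to0$ as well. □

## 6. Extension to log-concave and unitary ensembles

We use Caffarelli's contraction theorem. The form below, which allows infinite potentials, can be found in [14].

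**Theorem 6.1** ([6, 14]). *Let $e^{-V}$ be a probability density on a Euclidean space, with $V(x)-\alpha|x|^2/2$ convex and $\alpha>0$. The optimal transport map for quadratic cost from the standard Gaussian measure to this density, which is unique almost everywhere, has an $\alpha^{-1/2}$-Lipschitz version.*

*Proof of Theorem 2.10.* For part (1), let $T:E\to E$ be this map. Both measures and the cost are $\Gamma$-invariant, so $g^{-1}Tg$ is also optimal for each $g\in\Gamma$. Uniqueness and continuity give $Tg=gT$. The orthogonal projection $\pi:\mathbb R^N\to E$ commutes with $\Gamma$ as well. If $A$ is equivariant and $L$-regular, then $A\circ T\circ\pi$ is equivariant and $(L/\sqrt\alpha)$-regular. Since $T\pi\omega$ has the law of $\tilde\omega$, the Gaussian results apply.

For part (2), we couple eigenvectors as in [10]. Let $G_1,G_2$ be independent real standard Gaussian $p\times p$ matrices, and put $G=G_1+iG_2$. Then $W=(G+G^*)/(2\sqrt p)$ is a normalized GUE matrix. Let $F_{\rm sc}$ be the distribution function of the semicircle law, and let $f(x)=e^{2\pi iF_{\rm sc}(x)}$. This function is $2$-Lipschitz, so $W\mapsto f(W)$ is $2$-Lipschitz in Frobenius norm.

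Write $W=Q\operatorname{diag}(x_j)Q^*$, with $Q$ Haar unitary and independent of $x_1\le\dots\le x_p$. Let $0\le\phi_1\le\dots\le\phi_p<2\pi$ be the eigenangles of an independent Haar unitary matrix. Then $U_1=Q\operatorname{diag}(e^{i\phi_j})Q^*$ is Haar distributed. Define $\gamma_j\in[-2,2]$ by $F_{\rm sc}(\gamma_j)=j/p$. The eigenvalue estimates of [21] and [11] give, respectively,
$$\sum_j\mathbb E(\phi_j-2\pi j/p)^2\to0,\qquad\sum_j\mathbb E(x_j-\gamma_j)^2\to0.$$
Hence $\mathbb E\|U_1-f(W)\|_F^2\to0$.

Make this construction independently for each of the $t$ matrices, and set $A=\Phi(f(W_1),\dots,f(W_t))$. This is a $\Gamma_\pm$-equivariant, $2L\sqrt t$-regular function of matrix noise, and $\|A-\Phi(U)\|\to0$ in probability. Weyl's inequality and Theorem 2.6(1) complete the proof. □

## Appendix A. Representations of the permutation groups

*Proof of Proposition 2.5.* The space $\mathcal P_d$ has a basis of monomials. Each is a coordinate vector $e_i$, with $i\in I_1$, multiplied by at most $d$ entries of the noise matrices. Counted with multiplicity, a monomial involves an odd number of indices, and at most $2d+1$ of them. If $d\le\log n_*$, then $2d+3\le n_*$, because $n_*\ge8$.

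Consider first $\Gamma_\pm$. The subgroup of diagonal sign changes acts on each monomial through the character
$$\chi_S(\epsilon)=\prod_{j\in S}\epsilon_j,$$
where $S$ is the set of indices occurring an odd number of times. The set $S$ is nonempty and has fewer than $n_*$ elements. So its intersection with some $I_a$ is a nonempty proper subset of $I_a$, and its orbit under permutations has size at least $n_*$.

A nonzero invariant subspace of $\mathcal P_d$ contains an eigenvector for some $\chi_S$. It then contains one for every character in the orbit of $\chi_S$. These eigenvectors are linearly independent, so the subspace has dimension at least $n_*$. This proves strict quasirandomness.

Next consider $\Gamma_0$. For $n\ge5$, each irreducible representation of the symmetric group $S_n$ is trivial, is the sign character, or has dimension at least $n-1$ [24]. An irreducible representation of $\Gamma_0$ is a tensor product of such representations. If its dimension is less than $n_*-1$, it is therefore a product $\chi$ of sign characters.

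Suppose $\chi$ is nontrivial on the permutations of $I_a$. Each monomial omits at least two indices of $I_a$, and so it is fixed by a transposition on which $\chi=-1$. Its projection onto the $\chi$-isotypic subspace is thus zero. Hence $\chi$ does not occur in $\mathcal P_d$, and the action is $(n_*-1)$-quasirandom.

Finally, for every $d$, the dimension $\kappa_d$ equals the number of $\Gamma_0$-orbits of monomials. Order each index set. Every orbit has a representative in which $i$ is the first element of $I_1$, and all indices are among the first $2d+1$ elements of their sets. At most $r(2d+1)^2$ variables are then available. They form at most $(1+r(2d+1)^2)^d$ monomials of degree at most $d$. □

## References

[1] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, 234:419–487, 2023.

[2] A. S. Bandeira, K. Lucca, P. Nizić-Nikolac, and R. van Handel. Matrix chaos inequalities and chaos of combinatorial type. arXiv:2412.18468, 2024.

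[3] M. Banna, I.-M. Dabo, and F. Merlevède. Spectral universality for matrices with non-linear correlated entries. arXiv:2609.39793, 2026.

[4] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[5] P. J. Bickel and E. Levina. Covariance regularization by thresholding. *The Annals of Statistics*, 36:2577–2604, 2008.

[6] L. A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Communications in Mathematical Physics*, 214:547–563, 2000.

[7] C.-F. Chen, J. Garza-Vargas, J. A. Tropp, and R. van Handel. A new approach to strong convergence. arXiv:2405.16026, 2024.

[8] C.-F. Chen, J. Garza-Vargas, and R. van Handel. A new approach to strong convergence II. The classical ensembles. arXiv:2412.00593, 2024.

[9] X. Cheng and A. Singer. The spectrum of random inner-product kernel matrices. *Random Matrices: Theory and Applications*, 2(4), 2013.

[10] B. Collins and C. Male. The strong asymptotic freeness of Haar and deterministic matrices. *Annales Scientifiques de l'École Normale Supérieure*, 47:147–163, 2014.

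[11] S. Dallaporta. Eigenvalue variance bounds for Wigner and covariance random matrices. *Random Matrices: Theory and Applications*, 1(3), 2012.

[12] D. Ellis, G. Kindler, N. Lifshitz, and D. Minzer. Product mixing in compact Lie groups. arXiv:2401.15456, 2024.

[13] Z. Fan and A. Montanari. The spectral norm of random inner-product kernel matrices. Technical Report 2015-14, Department of Statistics, Stanford University, 2015. Revised version in *Probability Theory and Related Fields*, 173:27–85, 2019. Statement numbers refer to the report.

[14] M. Fathi, N. Gozlan, and M. Prod'homme. A proof of the Caffarelli contraction theorem via entropic regularization. *Calculus of Variations and Partial Differential Equations*, 59, 2020.

[15] M. J. Feldman, T. Misiakiewicz, and E. Romanov. Sparse PCA: Phase transitions in the critical regime. arXiv:2412.21038, 2024.

[16] W. T. Gowers. Quasirandom groups. *Combinatorics, Probability and Computing*, 17:363–387, 2008.

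[17] A. Guionnet and D. Shlyakhtenko. Free diffusions and matrix models with strictly convex interaction. *Geometric and Functional Analysis*, 18:1875–1916, 2009.

[18] U. Haagerup and S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. *Annals of Mathematics*, 162:711–775, 2005.

[19] J. Kahn, G. Kalai, and N. Linial. The influence of variables on Boolean functions. In *29th Annual Symposium on Foundations of Computer Science*, pages 68–80, 1988.

[20] D. Kogan, S. Nandy, and J. Huang. Extremal eigenvalues of random kernel matrices with polynomial scaling. arXiv:2410.17515, 2024.

[21] E. S. Meckes and M. W. Meckes. Spectral measures of powers of random matrices. *Electronic Communications in Probability*, 18(78), 2013.

[22] I. Nourdin and G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.

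[23] A. Potechin and J. Xu. Sharp Lovász-theta bounds on random graphs. arXiv:2609.30064, 2026.

[24] R. Rasala. On the minimal degrees of characters of $S_n$. *Journal of Algebra*, 45:132–181, 1977.

[25] P. Sarnak and X. Xue. Bounds for multiplicities of automorphic representations. *Duke Mathematical Journal*, 64:207–227, 1991.

[26] H. Schultz. Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases. *Probability Theory and Related Fields*, 131:261–309, 2005.

[27] L. Xue, S. Ma, and H. Zou. Positive-definite $\ell_1$-penalized estimation of large covariance matrices. *Journal of the American Statistical Association*, 107:1480–1491, 2012.

[28] Y. Yun and R. Dudeja. Denoising rotationally invariant matrices beyond Gaussian noise. arXiv:2612.43216, 2026.
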